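\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\parbold}[1]{\vspace{4pt}\noindent\textbf{#1}. }
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dmin}{d_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{What Is Randomization Worth?\\Tight Bounds for Scoring Rules with Finitely Many Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An election organizer can score all ballots with one positional rule, or draw a rule at random for each voter. Garg, Gelauff, Sakshuwong, and Goel proved that randomizing never improves the exponential rate at which the error probability vanishes. A rate, however, does not compare two mechanisms on an electorate of a given size.

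We strengthen their theorem to a comparison of error probabilities, valid for every number of voters $N$ and every noise model. Replacing a lottery by its average rule multiplies the error by at most $6/\dmin$, where $\dmin$ is the smallest probability in the lottery, and by at most $4$ for lotteries over $K$-Approval. Some static rule always loses at most a factor $N$. The factor $N$ is exact, and the order $1/\dmin$ is optimal.

We then bound how many voters randomization can save. If a mechanism whose scores drop at $\ell$ positions is reliable with $N$ voters, then a static rule is reliable with $O(N^{2-1/\ell})$ voters, for a fixed number of candidates and confidence level. This exponent is optimal for every $\ell$. Randomization can thus give a nearly quadratic saving that learning rates do not detect.
\end{abstract}

\section{Introduction}

Participatory budgeting elections and opinion polls must choose among many candidates from a limited number of ballots. The organizer decides what to ask and how to score the answers, and need not treat all voters alike. She might, for example, ask a random half of them for three favorites and the rest for six.

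\citet{garg} compare such designs by their \emph{learning rate}, the exponent with which the error probability decays as voters are added. Their main theorem on randomization says that a lottery over positional scoring rules never has a larger rate than the static rule obtained by averaging it. With $N$ voters, this allows the averaged rule to be worse by a factor $e^{o(N)}$ that depends on the voters' preferences. The theorem therefore does not tell an organizer with $400$ voters how much accuracy she gives up by not randomizing, or how many more voters she would need to recover it.

In this work, we answer both questions for arbitrary noise models. Section~\ref{sec:model} sets up the model, with $M$ candidates. Our results are as follows.

\begin{description}
\item[Section~\ref{sec:error}.] At every $N$, the averaged rule errs at most $6/\dmin$ times as often as the lottery, where $\dmin$ is the lottery's smallest probability. The factor is $4$ for lotteries over $K$-Approval and $O(R)$ for integer scores up to $R$. None of these factors depends on $N$, $M$, or the noise model, and the theorem of \citet{garg} follows by taking logarithms. Against any randomized mechanism, even one that correlates the rules of different voters, some static rule loses at most a factor $N$. We give matching or nearly matching examples for the factors $N$, $1/\dmin$, and $R$.

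\item[Section~\ref{sec:exponent}.] Suppose that a mechanism's scores drop at $\ell$ positions and that it errs with probability below $1/(64M)$ on $N$ voters. Then a static rule reaches error $\delta$ with $O(M^6N^{2-1/\ell}\log(M/\delta))$ voters. The exponent $2-1/\ell$ is optimal, already for lotteries over two rules and for selecting one winner.

\item[Section~\ref{sec:threshold}.] The error level of order $1/M$ in that result is a true threshold. Above it, the saving from randomization can be unbounded.
\end{description}

The main text explains the ideas, and the Appendix contains complete proofs.

\section{Related work}

\parbold{Randomized elicitation}
The closest work is that of \citet{garg}, from which we take the model, the design invariance condition, and the averaged rule. Their proof uses convexity of a moment generating function, and so compares Chernoff bounds. Sharp large deviation asymptotics \citep{bahadur} refine such bounds for a fixed distribution, but not uniformly over distributions. \citet{cm} show that, under the Mallows model, approval ballots of random length can be exponentially more efficient in $M$ than ballots of fixed length. Their benchmark is static approval voting. Our separations hold against all static scoring rules.

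\parbold{Learning with a fixed rule}
The number of votes needed under Mallows-type noise has been studied for complete rankings \citep{cps}, top-$k$ rankings \citep{collas}, and rankings of subsets \citep{fotakis}. \citet{chen} analyze Borda counting for top-$k$ selection from rankings of subsets, and \citet{cckv} fit a scoring rule to a partially known ground truth. These works do not address the comparison between lotteries and the best static scoring rule.

\parbold{Unequal weights and small deviations}
With two alternatives and equally competent voters, equal weights are optimal \citep{nitzan}. For skewed summands they need not be, as is known from storage allocation \citep{leong} and simultaneous betting \citep{fokkink}. The examples behind Theorems~\ref{thm:tight} and~\ref{thm:unbounded} exploit this effect. Our probabilistic tools are the fourth moment method \citep{berger} and inequalities of \citet{jogdeo}, \citet{feige}, and \citet{erdos}. Averaging over cyclic shifts is a classical device in extremal combinatorics; see, e.g., \citet{katona}. The recent proofs of Feige's conjecture \citep{fu,nie,ling} improve two of our constants (Remark~\ref{rem:feige}), but our theorems do not depend on them.

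\section{Model}
\label{sec:model}

\subsection{Model primitives}

\parbold{Candidates, voters, and goal}
There are $M\ge3$ candidates. Voters draw strict rankings $\sigma_1,\sigma_2,\dots$ independently from a distribution $F$, and $\sigma(i)$ is the position of candidate $i$. The goal is to sort the candidates into ordered tiers of prescribed sizes, as in selecting $W$ winners or ranking everyone. Let $O^*$ be the target outcome. A pair $p=(i,j)$ is \emph{relevant} if $O^*$ puts $i$ in a better tier than $j$.

\parbold{Scoring rules and cuts}
The set $\mB$ of rules consists of the non-constant, non-increasing maps $\beta:\{1,\dots,M\}\to\mathbb{R}$. For example, $K$-Approval is $\beta(k)=\I[k\le K]$. The \emph{step} of $\beta$ at \emph{cut} $K\in\{1,\dots,M-1\}$ is $\theta_K=\beta(K)-\beta(K+1)\ge0$, and $\beta$ \emph{uses} the cut if $\theta_K>0$. The \emph{margin} of $p=(i,j)$ on a ballot $\sigma$ is
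\[
Y^p=\beta(\sigma(i))-\beta(\sigma(j))=\sum_K\theta_KX_K^p,
\qquad X_K^p=\I[\sigma(i)\le K]-\I[\sigma(j)\le K].
\]
On any one ballot, the nonzero $X^p_K$ all have the same sign. We write
\[
\mu_K^p=\E_F[X_K^p],\qquad \nu_K^p=\E_F[(X_K^p)^2]
\]
for the \emph{signal} and the \emph{noise} of $p$ at cut $K$.

\parbold{Mechanisms}
Let $B\subset\mB$ be finite. A \emph{randomized mechanism} $\mA$ assigns a rule from $B$ to each of $N$ voters, according to any joint distribution that is independent of the ballots. It uses a cut if some rule in $B$ does. There are three special cases.
\begin{description}
\item[Static rule.] All voters get the same $\beta$.
\item[Lottery $(B,D)$.] Each voter independently gets $\beta_u$ with probability $d_u>0$. This is the case studied by \citet{garg}. We let $\dmin=\min_ud_u$, and call $\beta^*=\sum_ud_u\beta_u$ the \emph{averaged rule}.
\item[Schedule.] Voter $v$ gets a predetermined rule $\beta^v$.
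\end{description}

\parbold{Outcome}
Candidates are sorted by total score, and an independent, uniformly random order breaks ties. We write $\err_N(\cdot)$ for the probability that the outcome after $N$ voters is not $O^*$, that is, that some relevant pair is misordered. A randomized mechanism is a mixture of schedules, so one of its schedules has error at most $\err_N(\mA)$.

\subsection{Design invariance and learning rates}

A setting is \emph{design-invariant} if the outcome of every static rule converges to $O^*$. By Proposition~1 of \citet{garg}, this holds exactly when $\mu_K^p>0$ for all relevant $p$ and all $K$. In such a setting, their Propositions~2 and~4 give
\begin{equation}
\label{eq:rate}
r(\beta):=-\lim_{n\to\infty}\frac{\log\err_n(\beta)}{n}
=\min_{p\text{ relevant}}\Big(-\inf_{z\in\mathbb{R}}\log\E\, e^{zY^p}\Big),
\qquad \err_n(\beta)\le M^2e^{-nr(\beta)}.
\end{equation}
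(They work with the expected number of misordered relevant pairs, which lies between $\err_n$ and $M^2\err_n$.) The rate $r(B,D)$ of a lottery is defined by the same limit. Their Theorem~1 states that $r(\beta^*)\ge r(B,D)$.

\section{Randomization and the Probability of Error}
\label{sec:error}

\subsection{Removing randomness at a fixed number of voters}

Our first result compares the error probabilities themselves. It does not require design invariance.

\begin{theorem}
\label{thm:error}
The following hold for every $M$, $F$, target outcome $O^*$, and $N\ge1$.
\begin{enumerate}[(a)]
\item Every lottery satisfies
\[
\err_N(\beta^*)\le\frac{6}{\dmin}\,\err_N(B,D).
\]
\item For a lottery over $K$-Approval rules, the factor can be replaced by $4$. For a lottery over rules with values in $\{0,1,\dots,R\}$, it can be replaced by $2\max\{R+1,13\}$.
\item For every randomized mechanism $\mA$, some static rule $\beta$ in the convex hull of $B$ satisfies
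\[
\err_N(\beta)\le N\,\err_N(\mA).
\]
\end{enumerate}
\end{theorem}

Applying $-\frac1N\log$ to part (a) and letting $N\to\infty$ gives $r(\beta^*)\ge r(B,D)$. The theorem also applies to a single election. If a mixture of approval ballots finds the winner among $400$ voters with probability $99.9\%$, then its averaged rule does so with probability at least $99.6\%$, whatever the preferences.

The proof of (a) and (b) fixes ballots on which $\beta^*$ fails. The lottery's total margin is then a sum of independent terms with non-positive mean, and such a sum cannot be positive too often. For (c), we rotate a schedule through the voters and observe that the average rule can fail only when some rotation fails.

\subsection{Can the factors be improved?}

The dependence on $N$, $\dmin$, and $R$ is necessary, even if the static rule is chosen freely with knowledge of $F$.

\begin{theorem}
\label{thm:tight}
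Consider design-invariant settings for selecting one winner, and the ratio $\inf_{\beta\in\mB}\err_N(\beta)/\err_N(B,D)$, for lotteries with positive error.
\begin{enumerate}[(a)]
\item For each $N\ge2$, the supremum of the ratio over settings and lotteries is exactly $N$.
\item For each $d\in(0,1/2]$, its supremum over $N$, settings, and two-rule lotteries with $\dmin=d$ is at least $1/d$.
\item Its supremum over $N$, settings, and two-rule lotteries with scores in $\{0,\dots,R\}$ is $\Omega(R/\log R)$.
\end{enumerate}
\end{theorem}

In the examples, most voters put the winner just ahead of a rival, while a rare voter puts the rival far ahead. A static rule is likely to fail if any of its $N$ voters is of the rare kind. A lottery can leave this comparison to a few voters, while using all the ballots to eliminate the other candidates.

\section{Randomization and the Number of Voters}
\label{sec:voters}

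One might expect a constant factor in error to cost only a constant factor in voters. In this section we show that the cost can be polynomial, and we find the exponent.

\subsection{The optimal exponent}
\label{sec:exponent}

\begin{theorem}
\label{thm:upper}
In a design-invariant setting, let $\mA$ be a randomized mechanism that uses $\ell$ cuts and has $\err_N(\mA)<1/(64M)$. Then some static rule $\beta$, using only these cuts, has
\[
r(\beta)\ge\frac{1}{3000\,M^6\,N^{2-1/\ell}}.
\]
In particular, $\err_n(\beta)\le\delta$ for every $\delta\in(0,1)$ and every $n\ge3000\,M^6N^{2-1/\ell}\log(M^2/\delta)$.
\end{theorem}

We always have $\ell\le M-1$. If $\mA$ scores only each voter's $K$ favorite candidates, then $\ell\le K$, and $\beta$ also needs only top-$K$ rankings.

The proof assigns to each relevant pair a cut that carries its signal. The step at that cut must be large compared with the steps at cuts where the pair is noisy. These requirements form a directed graph on the cuts, and they can all be met unless some cycle is too costly. One arc can cost order $N^2$. We use the success of $\mA$ to show that a cycle of $h$ arcs costs only order $N^{2h-1}$, which gives the exponent. The next result shows that such cycles occur.

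\begin{theorem}
\label{thm:lower}
Fix $\ell\ge2$ and $\delta\in(0,1)$. Fix also one of the following goals:
\begin{enumerate}[(i)]
\item selecting one winner among $M>(\ell+1)^2$ candidates;
\item ranking $M\in\{2\ell+2,2\ell+3\}$ candidates.
\end{enumerate}
There is $c>0$ such that, for all large $N$, there are a design-invariant $F$ and a two-rule lottery using $\ell$ cuts with $\err_N(B,D)\le\delta$, while
\[
\err_n(\beta)\ge0.4\qquad\text{for all }\beta\in\mB\text{ and all }1\le n\le c\,N^{2-1/\ell}.
\]
\end{theorem}

Taking $\delta<1/(64M)$ shows that the exponent in Theorem~\ref{thm:upper} is optimal for each $\ell\ge2$; for $\ell=1$ that bound is already linear. For example, when ranking six candidates, a lottery can be right $99.9\%$ of the time with $N$ voters while every static rule needs order $N^{3/2}$ voters to be right more than $60\%$ of the time. In terms of $M\ge6$ alone, the worst-case exponent lies between $2-1/(\lfloor M/2\rfloor-1)$ and $2-1/(M-1)$, and so it is $2-\Theta(1/M)$.

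The construction has $\ell$ close contests. Contest $s$ has a rare signal at cut $\tau_s$ and noise at cut $\tau_{s+1}$, cyclically. A static rule would need each step to dominate the next, all the way around the cycle. The lottery breaks the cycle by applying its largest step to only a small fraction of the voters. Here $F$ depends on $N$, so there is no conflict with the comparison of rates for a fixed $F$.

\subsection{Lower confidence}
\label{sec:threshold}

The assumption on the error in Theorem~\ref{thm:upper} cannot be relaxed by more than a constant factor.

\begin{theorem}
\label{thm:unbounded}
Let $M\ge27$ and $1/(M-1)<\delta\le1/25$, and let the goal be to select one winner. There are $N$ and a lottery with the following property. For every $n_0$, some design-invariant $F$ has $\err_N(B,D)\le\delta$, while $\err_n(\beta)>1/25$ for all $\beta\in\mB$ and $1\le n\le n_0$.
\end{theorem}

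The proof tunes the example of Theorem~\ref{thm:tight} so that the winner and the rival have almost the same expected score under every rule.

\section{Discussion}

For lotteries over ordinary approval ballots, the advice suggested by learning rates is sound at every electorate size: an organizer who can elicit the corresponding partial rankings can average the lottery and lose at most a factor $4$ in error. For general scoring rules, randomization can save a nearly quadratic number of voters, and at high confidence it can save no more.

Our separations are worst-case constructions that mix rules of very different scales. The model permits this, and Theorem~\ref{thm:error}(b) shows that a large gap in error is impossible with small integer scores. We do not claim that such gaps are common in real elections. The static rules in Theorems~\ref{thm:error}(c) and~\ref{thm:upper}, like rate optimal rules, may depend on $F$. We have not optimized the factor $M^6$, and the exact exponent as a function of $M$ alone remains open.

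\appendix
\section{Proofs}

\subsection{Tools}

We use three published inequalities.
\begin{description}
\item[\citet{jogdeo}.] A sum of independent Bernoulli variables with integer mean $k$ is at most $k$ with probability at least $1/2$. By monotonicity, the same holds if the mean is at most the integer $k$.
\item[\citet{feige}.] If $Z$ is a sum of independent non-negative variables, each of mean at most $1$, then $\Pr(Z<\E Z+t)\ge\min\{t/(1+t),1/13\}$ for all $t>0$.
\item[\citet{erdos}.] Let $Z=\sum_v\pm a_v$ with independent fair signs, where at least $J\ge1$ of the coefficients satisfy $|a_v|\ge h>0$. Then $Z$ lies in any given open interval of length $2h$ with probability at most $2^{-J}\binom{J}{\lfloor J/2\rfloor}\le J^{-1/2}$. Consequently,
\begin{equation}
\label{eq:elo}
\Pr(|Z|\le t)\le(t/h+1)\,J^{-1/2}\qquad(t\ge0).
\end{equation}
\end{description}
The first lemma is a standard fourth moment estimate.

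\begin{lemma}
\label{lem:fourth}
Let $Z$ have mean $0$, variance $V>0$, and $\E Z^4\le\kappa V^2$. Then
\[
\Pr(Z<0)\ge\frac1{4\kappa},\qquad
\Pr\Big(Z<-\tfrac14\sqrt{V/\kappa}\Big)\ge\frac1{16\kappa}.
\]
The condition on $\E Z^4$ holds if $\kappa\ge3$ and $Z$ is a sum of independent centered variables, each of which takes each of its values with probability at least $1/\kappa$.
\end{lemma}

\begin{proof}
H\"older's inequality gives $V\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$, so $\E|Z|\ge\sqrt{V/\kappa}$. For $t\ge0$, Cauchy--Schwarz then gives
\[
\tfrac12\sqrt{V/\kappa}\le\E\max\{-Z,0\}\le t+\sqrt{V\Pr(Z<-t)}.
\]
Take $t=0$ and $t=\frac14\sqrt{V/\kappa}$. For the last claim, a summand $Z_v$ of variance $V_v$ satisfies $Z_v^2\le\kappa V_v$. Hence
\begin{equation}
\label{eq:fourth}
\E Z^4\le\kappa\sum_vV_v^2+3\sum_{u\ne v}V_uV_v\le\kappa V^2.
\end{equation}
\end{proof}

The second lemma lets us build examples with weak inequalities.

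\begin{lemma}
\label{lem:perturb}
Suppose that $\mu_K^p\ge0$ under $F$ for all relevant $p$ and all $K$. For each $\eta\in(0,1)$ there is a design-invariant $F'$ with outcome $O^*$ such that, for every $n$ and every mechanism, the values of $\err_n$ under $F$ and $F'$ differ by at most $n\eta$.
\end{lemma}

\begin{proof}
Let $F''$ be the Mallows distribution with parameter $1/2$, centered at a ranking consistent with $O^*$. It has $\mu_K^p>0$ at every cut for every pair ordered as in its center \citep[Section~3.2]{garg}. Take $F'=(1-\eta)F+\eta F''$.
\end{proof}

\subsection{Probability of error}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
For a relevant pair $(i,j)$, let $S=\sum_vY_v$ be its total margin under the lottery, and $S^*$ its total margin under $\beta^*$. Given the ballots, the $Y_v$ are independent and $S$ has mean $S^*$.

(a) We may assume that the lottery has at least two rules, so $\dmin\le1/2$. Fix ballots and a tie-breaking order for which $\beta^*$ misorders $(i,j)$. Then $S^*\le0$. If $S$ has conditional variance zero, then $S=S^*$ and the lottery misorders the pair too. Otherwise, each $Y_v$ takes each of its values with probability at least $\dmin$. Lemma~\ref{lem:fourth} with $\kappa=3/(2\dmin)$ shows that $S<S^*\le0$ with conditional probability at least $\dmin/6$. Averaging gives the claim.

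(b) Fix ballots for which some relevant pair $(i,j)$ has $S^*\le0$. Only on such ballots can $\beta^*$ err. Put $Z_v=Y_v$ if voter $v$ prefers $i$, and $Z_v=R+Y_v$ otherwise. Then $Z_v\in\{0,\dots,R\}$ and $\sum_vZ_v=S+Rk$, where $k$ voters prefer $j$.

For approval rules, $R=1$ and $\sum_vZ_v$ has mean at most $k$. The Jogdeo--Samuels inequality gives $\Pr(S\le0)\ge1/2$. For general $R$, apply Feige's inequality to the $Z_v/R$ with $t=1/R$. As $S$ is an integer,
\[
\Pr(S\le0)\ge\Pr(S<S^*+1)\ge1/\max\{R+1,13\}.
\]
Given $S\le0$, the pair is misordered with probability at least $1/2$. Averaging over the ballots gives both factors.

(c) Choose a schedule $(\beta^1,\dots,\beta^N)$ with error at most $\err_N(\mA)$, and let $\beta=\frac1N\sum_v\beta^v$. For $t=1,\dots,N$, rotation $t$ gives voter $v$ the rule $\beta^{v+t}$, with indices modulo $N$. The voters are i.i.d., so all rotations have the same error probability. On any ballots, the total margin of a pair under $\beta$ is the average of its total margins under the rotations. Some rotation therefore has a margin no larger than that of $\beta$. If $\beta$ misorders the pair, then so does this rotation, under the same tie-breaking order. A union bound over the rotations finishes the proof.
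\end{proof}

\begin{remark}
\label{rem:feige}
\normalfont
Recent preprints show that $1/13$ in Feige's inequality can be replaced by $1/e$: see \citet{fu} and \citet{nie} for $t=1$, and \citet{ling} for all $t$. The factor in (b) then becomes $2(R+1)$, and the factor in (a) becomes $e/\dmin$. For the latter, condition on the ballots, center the $Y_v$, and let $-a<0$ be the smallest value that any of them can take. One summand equals $-a$ with probability at least $\dmin$. Shifting each of the others by its minimum and dividing by $a$ shows that their sum is below $a$ with probability at least $1/e$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The upper bound in (a) is Theorem~\ref{thm:error}(c). All the lower bounds come from one family of examples.

\parbold{Example specification}
Let $m\ge2$, $M\ge m+2$, and $0<\epsilon\le1/(m+1)$. The candidates are the winner $w$, a rival $w'$, and $M-2$ fillers. With probability $1-\epsilon$ a ballot is \emph{good}: it has $(\sigma(w),\sigma(w'))=(k,k+1)$, with $k$ uniform on $\{1,\dots,m\}$. Otherwise it is \emph{bad}, and $(\sigma(w),\sigma(w'))=(m+1,1)$. The fillers take the remaining positions in uniformly random order.

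For $K\le m$, the pair $(w,w')$ has signal $(1-\epsilon)/m-\epsilon\ge0$. Also, $w$ is in the top $K$ with probability at least $K/(m+1)$, so each filler is there with probability at most $(K-K/(m+1))/(M-2)\le K/(m+1)$. For $K>m$, $w$ is always in the top $K$. Thus Lemma~\ref{lem:perturb} applies, and by taking $\eta$ small it suffices to bound the errors for this $F$.

\parbold{Static rules}
For $N\ge2$, every $\beta$ satisfies
\begin{equation}
\label{eq:static}
\err_N(\beta)\ge N\epsilon(1-\epsilon)^{N-1}(1-N/m).
\end{equation}
To see this, let $\Theta=\theta_1+\dots+\theta_m$. If $\Theta=0$, then $w$ and $w'$ always tie, so the error is at least $1/2$, which is at least the right side. Suppose that $\Theta>0$ and that exactly one ballot is bad. That ballot has margin $-\Theta$. The good ballots have a non-negative total margin of mean $(N-1)\Theta/m$. By Markov's inequality, this total is below $\Theta$ with probability at least $1-N/m$.

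\parbold{Part (a)}
Let $H=Nm$. The lottery draws $u$ uniformly from $\{1,\dots,P\}$, and uses step $H^u$ at cuts $1,\dots,m$ and step $H^{P+1}$ at cut $m+1$. A filler that is placed below position $m+1$ even once loses to $w$. Except with probability $N^2/P$, a single voter has the largest $u$. If her ballot is good, then $w$ beats $w'$, because $H^u>(N-1)mH^{u-1}$. Hence
\begin{equation}
\label{eq:dictator}
\err_N(B,D)\le\epsilon+\frac{N^2}{P}+M\Big(\frac{m-1}{M-2}\Big)^N.
\end{equation}
Choose $m$ large, then $\epsilon$ small, and then $P$ and $M$ large. The ratio of \eqref{eq:static} to \eqref{eq:dictator} approaches $N$.

\parbold{Parts (b) and (c)}
Both rules have step $m+1$ at cut $m+1$. The first, drawn with probability $d$, also has step $1$ at cuts $1,\dots,m$. Setting $\beta(M)=0$ puts all scores in $\{0,\dots,2m+1\}$. A filler that enters the top $m+1$ at most once loses to $w$. The rival loses if some voter gets the first rule and all such voters cast good ballots. Hence
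\[
\err_N(B,D)\le Nd\epsilon+(1-d)^N+MN^2\Big(\frac{m}{M-2}\Big)^2,
\]
and the last term vanishes as $M\to\infty$. For (b), take $m=N^2$, $\epsilon=N^{-3}$, and $N\to\infty$. The ratio of \eqref{eq:static} to this bound tends to $1/d$. For (c), take $N=\lfloor(R-1)/4\rfloor$, $m=2N$, $\epsilon=1/(4N)$, and $d=(\log N)/N$. Then \eqref{eq:static} is at least $3/32$, while the lottery has error $O((\log N)/N)$.
\end{proof}

\subsection{Number of voters: the upper bound}

A margin can take some values with very small probability, so Lemma~\ref{lem:fourth} does not apply to it directly. We first split its distribution into pieces to which the lemma does apply.

\begin{lemma}
\label{lem:cycles}
Let $p=(i,j)$ have $\mu_K^p\ge0$ for all $K$. Then $(\sigma(i),\sigma(j))$ can be generated together with a finitely valued label $C$ so that:
\begin{enumerate}[(i)]
\item given $C$, the pair of positions is uniform on a set of at most $M$ values;
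\item $\xi_K(C):=\E[X_K^p\mid C]$ lies in $\{0\}\cup[1/M,1]$ for every $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form a directed multigraph on the positions. It has a \emph{real} arc $a\to b$ of weight $\Pr(\sigma(i)=a,\sigma(j)=b)$ for all $a\neq b$, and an \emph{auxiliary} arc $K+1\to K$ of weight $\mu_K^p$ for each cut. The net weight leaving $\{1,\dots,K\}$ is zero for every $K$, so the weights form a circulation. Decompose it into simple directed cycles $C$ with weights $\lambda_C>0$ \citep[Chapter~3]{ahuja}.

The auxiliary arcs contain no cycle, so the number $n_C$ of real arcs of $C$ is between $1$ and $M$. Choose $C$ with probability $\lambda_Cn_C$, and then choose one of its real arcs uniformly. Each real arc is chosen with probability equal to its weight, which proves (i).

A cycle crosses cut $K$ equally often in both directions, and only one auxiliary arc crosses that cut. Therefore $\xi_K(C)=1/n_C$ if $C$ contains that arc, and $\xi_K(C)=0$ otherwise.
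\end{proof}

Fix a design-invariant setting and a schedule in which voter $v$ has steps $\theta_{vK}$. Let $A_K(k)$ be the sum of $\theta_{1K},\dots,\theta_{NK}$ after the $k$ largest are deleted, with $A_K(k)=0$ for $k\ge N$. Put $\alpha=1/(8M^2)$. The next lemma says that, in a reliable schedule, each pair has one cut whose signal controls the noise at all cuts.

\begin{lemma}
\label{lem:signal}
Suppose the schedule has error less than $1/(64M)$. For each relevant $p$ there is a cut $K(p)$ such that, with $\mu_p=\mu^p_{K(p)}$ and $a_p=A_{K(p)}(\lfloor\alpha/\mu_p\rfloor)$, we have $a_p>0$ and
\begin{equation}
\label{eq:signal}
\nu_L^p\,A_L(k)^2\le2176\,M^3N\,\mu_p^2a_p^2
\qquad\text{for all cuts $L$ and all integers }k\ge8/\nu_L^p.
\end{equation}
\end{lemma}

\begin{proof}
We drop the superscript $p$. Let $k_K=\lfloor\alpha/\mu_K\rfloor$ and $g=\sum_K\mu_KA_K(k_K)$. Give the voters independent labels $C_v$ from Lemma~\ref{lem:cycles}. Let $S=\sum_vY_v$ be the total margin, and let $U$ and $V$ be its mean and variance given the labels. When $V>0$, Lemma~\ref{lem:fourth} applies conditionally to $S-U$ with $\kappa=M$.

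\parbold{The conditional mean is usually small}
We have $U=\sum_{v,K}\theta_{vK}\xi_K(C_v)$, a sum of non-negative terms. Since $\E\xi_K=\mu_K$, Lemma~\ref{lem:cycles}(ii) gives $\Pr(\xi_K>0)\le M\mu_K$. Consider the terms $(v,K)$ that are deleted in forming the sums $A_K(k_K)$. The probability that any of them is nonzero is at most $\sum_Kk_KM\mu_K\le M^2\alpha=1/8$. The other terms have total expectation $g$. By Markov's inequality,
\begin{equation}
\label{eq:mean}
\Pr(U\le8g)\ge3/4.
\end{equation}

It follows that $g>0$. Otherwise $U=0$ with probability at least $3/4$. Given such labels, either $S=0$ surely and the tie is lost with probability $1/2$, or Lemma~\ref{lem:fourth} gives $S<0$ with probability at least $1/(4M)$. The error would then be at least $3/(16M)$.

\parbold{The conditional variance is often large}
Fix $L$ and an integer $k\ge8/\nu_L$. We may assume $A_L(k)>0$. Let $b>0$ be the $k$th largest of the $\theta_{vL}$, and put
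\[
T=\sum_v\min\{\theta_{vL},b\}^2\;\E[X_L(\sigma_v)^2\mid C_v].
\]
The $k$ largest steps give $\E T\ge\nu_Lkb^2\ge8b^2$. The remaining steps give $\E T\ge\nu_LA_L(k)^2/N$, by Cauchy--Schwarz. The terms of $T$ are independent and lie in $[0,b^2]$, so $\Var T\le b^2\,\E T$. By Chebyshev's inequality, $T<\E T/2$ has probability at most $4b^2/\E T\le1/2$. Thus
\begin{equation}
\label{eq:var}
\Pr\big(T\ge\nu_LA_L(k)^2/(2N)\big)\ge1/2.
\end{equation}
The nonzero $X_K$ on a ballot share a sign, so $Y_v^2\ge\theta_{vL}^2X_L(\sigma_v)^2$. The conditional means of the $Y_v$ are non-negative, so their squares sum to at most $U^2$. Hence $V\ge T-U^2$.

\parbold{Comparing the two}
Suppose that $\nu_LA_L(k)^2>2176\,MNg^2$. By \eqref{eq:mean} and \eqref{eq:var}, with probability at least $1/4$ we have both $U\le8g$ and $T>17M(8g)^2$. In that event $V>16M(8g)^2$, so $\frac14\sqrt{V/M}>U$. Lemma~\ref{lem:fourth} then gives $S<0$ with conditional probability at least $1/(16M)$. The error is at least $1/(64M)$, a contradiction.

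Therefore $\nu_LA_L(k)^2\le2176\,MNg^2$. Let $K(p)$ index the largest term of $g$. Then $0<g\le M\mu_pa_p$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose a schedule of $\mA$ with error less than $1/(64M)$, and apply Lemma~\ref{lem:signal}. Since $a_p>0$, the mechanism uses the cut $K(p)$, and $\lfloor\alpha/\mu_p\rfloor<N$. In particular,
\begin{equation}
\label{eq:mu}
\mu_p>\alpha/N.
\end{equation}
Let $\mK=\{K(p):p\text{ relevant}\}$, so that $|\mK|\le\ell$. For each relevant $p$ and each $L\in\mK$, draw an arc from $K(p)$ to $L$ with cost
\[
\omega(p,L)=\max\{\nu_L^p,1/N\}/\mu_p^2.
\]
Loops and parallel arcs are allowed. Put $\Lambda=750\,M^4N^{2-1/\ell}$.

\parbold{The costs on a simple cycle of length $h$ have product at most $\Lambda^h$}
Let the arcs come from pairs $p_1,\dots,p_h$, with indices modulo $h$, where $h\le\ell$. Write $K_s=K(p_s)$, $\mu_s=\mu_{p_s}$, $k_s=\lfloor\alpha/\mu_s\rfloor$, and $\nu_s=\nu_{K_s}^{p_{s-1}}$. Grouping the factors by vertex, the product is
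\[
\Pi=\prod_{s=1}^h\frac{\max\{\nu_s,1/N\}}{\mu_s^2}.
\]

Suppose first that $k_s\ge8/\nu_s$ for all $s$. Then $\nu_s>1/N$, because $k_s<N$. Inequality~\eqref{eq:signal}, with $p=p_{s-1}$, $L=K_s$, and $k=k_s$, gives
\[
\nu_s\,a_{p_s}^2\le2176\,M^3N\,\mu_{s-1}^2\,a_{p_{s-1}}^2.
\]
Multiply these inequalities and cancel the positive numbers $a_{p_s}$. As $M\ge3$, we get $\Pi\le(2176\,M^3N)^h\le\Lambda^h$.

Otherwise, $k_s<8/\nu_s$ for some $s$. Then $\alpha/\mu_s<k_s+1<9/\nu_s$. Together with \eqref{eq:mu}, this gives $\max\{\nu_s,1/N\}\le9\mu_s/\alpha$. Factor $s$ of $\Pi$ is therefore at most $9/(\alpha\mu_s)\le9N/\alpha^2$. By \eqref{eq:mu}, every other factor is at most $N^2/\alpha^2$. Hence
\[
\Pi\le9\alpha^{-2h}N^{2h-1}\le\big(576\,M^4N^{2-1/h}\big)^h\le\Lambda^h.
\]

\parbold{Constructing the rule}
Give each arc the length $\log(\Lambda/\omega(p,L))$. We have shown that no cycle has negative length. Let $\pi(L)$ be the least length of a walk ending at $L$, the empty walk included. It is finite, and $\pi(L)\le\pi(K(p))+\log(\Lambda/\omega(p,L))$ for every arc. Let $\beta$ have steps $\theta_L=e^{\pi(L)/2}$ for $L\in\mK$, and no other steps. With $b_p=\theta_{K(p)}\mu_p>0$, we obtain
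\[
\theta_L^2\max\{\nu_L^p,1/N\}\le\Lambda b_p^2\qquad\text{for all relevant $p$ and all $L$}.
\]

\parbold{Its learning rate}
Let $Y=\sum_L\theta_LX_L^p$. Design invariance gives $\E Y\ge b_p$. The last display gives $\E Y^2\le M^2\Lambda b_p^2$ and $|Y|\le M\sqrt{\Lambda N}\,b_p\le M\Lambda b_p$. Take $z=1/(2M^2\Lambda b_p)$, so that $|zY|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E e^{-zY}\le1-zb_p+z^2M^2\Lambda b_p^2=1-\frac1{4M^2\Lambda}.
\]
By \eqref{eq:rate}, $r(\beta)\ge1/(4M^2\Lambda)$, and the bound on $\err_n(\beta)$ follows as well.
\end{proof}

\subsection{Number of voters: the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each goal we specify \emph{marked} cuts $\tau_1,\dots,\tau_\ell$, relevant pairs $p_1,\dots,p_\ell$ that we call \emph{hard}, and distributions $F_0$ and $F^\pm_{s,t}$ for $1\le s,t\le\ell$. None of these depends on $N$. They have the following properties, for some $\gamma_0>0$.
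\begin{enumerate}[label=(P\arabic*)]
\item Under $F_0$, and under $F^\pm_{s',t}$ for $s'\ne s$, the two positions of $p_s$ are exchangeable and no marked cut separates them.
\item Under $F^+_{s,t}$, the pair $p_s$ is in the correct order and is separated by $\tau_t$ and by no other marked cut. Under $F^-_{s,t}$, its positions have the same law with the two coordinates exchanged.
\item For each static rule there is $I\ge0$ such that, for every $s$, the margin of $p_s$ is at most $\theta_{\tau_s}+2I$ under $F^+_{s,s}$, and has absolute value at least $I$ with probability at least $\gamma_0$ under $F_0$.
\item Under $F_0$, every other relevant pair has positive signal at every cut. The one exception is a pair $(x,y)$ in goal (ii), which we treat separately.
\end{enumerate}

\parbold{Components for one winner}
Let $K_0=(\ell+1)^2$. Split the first $K_0$ positions into consecutive segments $E_0,\dots,E_\ell$ of size $\ell+1$, and let $\tau_t$ be the cut between $E_{t-1}$ and $E_t$. The \emph{core} consists of the winner $w$ and rivals $w_1,\dots,w_\ell$, and $p_s=(w,w_s)$. The other candidates always fill the unused positions in uniformly random order.

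Under $F_0$, the core fills a uniformly random segment in uniformly random order. Under $F^+_{s,t}$, the rival $w_s$ takes a uniformly random position in $E_t$, and the rest of the core takes uniformly random distinct positions in $E_{t-1}$. Under $F^-_{s,t}$, these two segments exchange roles. Then (P1) and (P2) hold.

For (P3), let $I$ be the largest drop of the rule within one segment. Under $F_0$, the pair $p_s$ occupies the two ends of that segment with probability at least $\gamma_0=(\ell+1)^{-3}$. For (P4), let $K\le K_0$. Under $F_0$, the winner is in the top $K$ with probability $K/K_0$, and a candidate outside the core is there with probability
\[
\frac{K}{K_0}\cdot\frac{K_0-\ell-1}{M-\ell-1}<\frac{K}{K_0}.
\]
For $K_0<K<M$, the first probability is $1$ and the second is less than $1$.

\parbold{Components for a ranking}
Let $M=2\ell+2$; we treat odd $M$ at the end. The target ranking is $i_1,j_1,\dots,i_\ell,j_\ell,x,y$. Let $p_s=(i_s,j_s)$ and $\tau_t=2t$. Call positions $\{2t-1,2t\}$ a \emph{slot}, for $t=1,\dots,\ell+1$.

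Under $F_0$, the pairs $p_1,\dots,p_\ell,(x,y)$ are assigned to the slots by a Mallows distribution with parameter $1/2$ centered at this order. Each pair is ordered within its slot by a fair coin. Under $F^+_{s,t}$, the candidates $x,i_s,j_s,y$ take positions $2t-1,\dots,2t+2$ in this order. The other hard pairs fill the remaining slots by increasing index, again with fair coins. Under $F^-_{s,t}$, we exchange $i_s$ and $j_s$. Then (P1)--(P3) hold, with $I=0$ and $\gamma_0=1$.

For (P4), let $G_s(t)$ be the probability under $F_0$ that the $s$th pair is in the first $t$ slots. For $1\le t\le\ell$, it is strictly decreasing in $s$. A member of the $s$th pair is in the top $2t$ with probability $G_s(t)$, and in the top $2t-1$ with probability $(G_s(t-1)+G_s(t))/2$. This gives (P4). The exceptional pair $(x,y)$ is exchangeable within a slot under $F_0$. Under every $F^\pm_{s,t}$, it is correctly ordered and separated by $\tau_t$.

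\parbold{The distribution}
From now on, indices $s$ are taken modulo $\ell$. Let
\[
\lambda=\log(4\ell/\delta),\qquad q=\lambda/N,\qquad A=10^5,\qquad d=\delta/(4A\lambda).
\]
Set $q_1=q/d$ and $q_s=q$ for $2\le s\le\ell$. Set $\rho_s=\gamma$ for $1\le s<\ell$ and $\rho_\ell=Aq$. Define
\[
F=f_0F_0+\sum_{s=1}^\ell q_sF^+_{s,s}+\sum_{s=1}^\ell\frac{\rho_s}{2}\big(F^+_{s,s+1}+F^-_{s,s+1}\big),
\]
where $f_0$ makes the weights sum to one. We fix the constant $\gamma\in(0,\gamma_0/2]$ so small that, for all large $N$, we have $f_0\ge1/2$ and the pairs in (P4) have all their signals under $F$ bounded below by a constant $c_0>0$. We also take $N$ large enough that $Aq\le\gamma$.

Call a ballot drawn from the component $F^+_{s,s}$ an \emph{$s$-signal}. By (P1) and (P2), given that a ballot is not an $s$-signal, the positions of $p_s$ are exchangeable. It follows that all relevant pairs, including $(x,y)$, have non-negative signal at all cuts.

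\parbold{The lottery succeeds}
Let $H=N+1$. Both rules have step $H^{\ell-s}$ at $\tau_s$ for $2\le s\le\ell$. The first rule, drawn with probability $d$, also has step $H^{\ell-1}$ at $\tau_1$. The total margin of a pair is $\sum_sH^{\ell-s}Z_s$, where $Z_s$ is the sum of $X_{\tau_s}$ over the voters whose rule uses $\tau_s$. Each $Z_s$ is an integer with $|Z_s|\le N$. So the margin has the sign of the first nonzero $Z_s$.

For $p_s$ with $s<\ell$, we have $Z_t=0$ for $t<s$, and $Z_s$ counts the $s$-signals whose rule uses $\tau_s$. This count is binomial with parameters $N$ and $q$, also when $s=1$. It is zero with probability at most $e^{-\lambda}=\delta/(4\ell)$. The same reasoning applies to $p_\ell$, unless a ballot from $F^\pm_{\ell,1}$ receives the first rule. That event has probability at most $Nd\rho_\ell=\delta/4$. The hard pairs thus contribute at most $\delta/2$ to the error.

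For a pair in (P4), $Z_1$ is a sum of $N$ i.i.d.\ terms in $[-1,1]$ with mean at least $dc_0$. It is positive with probability $1-o(1)$. For $(x,y)$, all $Z_t$ are non-negative, and $Z_2>0$ with probability at least $1-(1-\gamma)^N$. Hence $\err_N(B,D)\le3\delta/4$ for large $N$.

\parbold{Every static rule fails}
Fix $\beta$ and $n\le cN^{2-1/\ell}$, where $c$ is chosen below. We show that $\err_n(\beta)\ge0.45$. Put $h_s=\max\{\theta_{\tau_s},I\}$. Let $T_s$ be the number of $s$-signals. Let $J_s$ be the number of other ballots on which the margin of $p_s$ has absolute value at least $h_{s+1}$. Each voter contributes to $J_s$ with probability at least $\rho_s$. This follows from (P2) if $h_{s+1}=\theta_{\tau_{s+1}}$, and otherwise from (P3) and $f_0\gamma_0\ge\gamma\ge\rho_s$.

The $s$-signals contribute between $0$ and $3h_sT_s$ to the total margin of $p_s$. Let $Z$ be the contribution of the other ballots. Condition on which ballots are $s$-signals and on the absolute margins of the others. Then $Z$ is a sum with independent fair signs, and $J_s$ of its coefficients are at least $h_{s+1}$.

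If some $h_s=0$, the total margin of $p_s$ is symmetric and the error is at least $1/2$. If $n\le1/(10q)$, then $T_\ell=0$ with probability at least $0.9$, and the error is at least $0.45$. So assume that all $h_s>0$ and $n>1/(10q)$. Then $n\rho_s\ge10^4$ for all $s$. The $h_s$ cancel in the cyclic product
\[
\prod_{s=1}^\ell\frac{nq_sh_s}{\sqrt{n\rho_s}\,h_{s+1}}
=\frac{n^{\ell/2}q^{\ell-1/2}}{d\sqrt{A\gamma^{\ell-1}}}
\le\frac{c^{\ell/2}\lambda^{\ell-1/2}}{d\sqrt{A\gamma^{\ell-1}}}.
\]
Choose $c\in(0,1]$, independently of $N$ and $\beta$, so that the right side is at most $10^{-4\ell}$. Then for some $s$ the corresponding factor is at most $10^{-4}$.

For this $s$, Markov's inequality gives $T_s\le20nq_s$ with probability at least $0.95$. Chebyshev's inequality gives $J_s\ge n\rho_s/2$ with probability at least $0.99$. When both hold, the $s$-signals contribute at most $t=60nq_sh_s$. By \eqref{eq:elo}, conditionally,
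\[
\Pr(|Z|\le t)\le60\sqrt2\cdot10^{-4}+5000^{-1/2}<0.03.
\]
By symmetry, $Z<-t$ has conditional probability at least $0.485$. So $\err_n(\beta)\ge0.94\cdot0.485>0.45$.

\parbold{Odd $M$ and design invariance}
To rank $2\ell+3$ candidates, add a candidate who is last in the target and on every ballot. The analysis of the hard pairs is unchanged. Each new relevant pair has non-negative margin on every ballot, and is separated by $\tau_\ell$ with probability bounded away from zero. These pairs therefore add $o(1)$ to the lottery's error, which stays below $3\delta/4$ for large $N$. In all cases, Lemma~\ref{lem:perturb} with $\eta=\delta/(20N^2)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Use the example from the proof of Theorem~\ref{thm:tight}, with $m=M-2$ and $\epsilon=1/(M-1)$. In \eqref{eq:dictator}, choose $N$ and then $P$ so large that $\err_N(B,D)<\delta$. We show that every static rule has error at least $0.041$ for every $n$. Lemma~\ref{lem:perturb}, with $\eta$ small in terms of $N$ and $n_0$, then gives the theorem.

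View positions $1,\dots,M-1$ as a cycle. The position of $w$ is uniform on this cycle, and $w'$ takes the next position. Their margin thus has mean zero and takes each of its values with probability at least $1/M$. If it is identically zero, the error is at least $1/2$. Otherwise, for $n\ge M$, the first inequality in \eqref{eq:fourth} shows that the total margin $S$ satisfies
\[
\E S^4\le(3+M/n)(\E S^2)^2\le4(\E S^2)^2.
\]
By Lemma~\ref{lem:fourth}, the error is at least $1/16$.

For $n<M$, fix a filler. Consider the event that on no ballot is it last or the immediate predecessor of $w$ on the cycle. This event has probability
\[
\Big(1-\frac2{M-2}\Big)^n\ge\exp\Big(-\frac{2M}{M-4}\Big)\ge e^{-5/2}.
\]
Given the event, the ballots remain independent. On each of them, the positions of $w$ and the filler are uniform over ordered pairs of distinct non-adjacent points of the cycle. Their total margin is then symmetric, and so the error is at least $e^{-5/2}/2>0.041$.
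\end{proof}

\end{document}
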